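# How small must the entropic parameter be? A Bessel law for $L_1$ semi-infinite programs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approach of Lin, Fang, and Wu replaces a linear semi-infinite program by an unconstrained program with a parameter $\mu$. We determine how $\mu$ interacts with the number $m$ of variables in one-sided $L_1$ polynomial approximation of a function $c$ on an interval. We assume Szegő's condition on the measure and a compactness condition on the tails of the Chebyshev series of $c$. As $m\to\infty$, the difference between $\int c$ and the perturbed optimal value is then asymptotic, uniformly in $\mu\ge0$, to the value of a Hardy space problem with integrand $\mu\log I_0(|F|/\mu)$. Hence the error of the approach is negligible relative to the best one-sided error $E_m$ exactly when $\mu=o(E_m)$. We solve the limit problem when consecutive Chebyshev coefficients have a limiting ratio in $(-1,1)$, and we describe the solutions at the scale $\mu\asymp E_m$. For Lebesgue measure and $c^{(m)}$ of one sign, we also prove an error bound valid for every $m$ and $\mu$.

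## 1. Introduction

Let $T=[-1,1]$, let $\lambda$ be a probability measure on $T$, and let $c$ be continuous. Put $a(t)^T=(1,t,\dots,t^{m-1})$ and $b=\int_T a\,d\lambda$. The $L_1$ problem of semi-infinite programming is the following.

**Program $(D)$.**
$$\text{Max } b^Tw\quad\text{s.t. } a(t)^Tw\le c(t)\quad\forall t\in T.$$

It is paired with a moment problem.

**Program $(P)$.**
$$\text{Min}\int_T cx\,d\lambda\quad\text{s.t.}\int_T ax\,d\lambda=b,\quad x\in L_1^+(T,\lambda).$$

Write $v(\cdot)$ for an optimal value. The density $x\equiv1$ is feasible, so $v(D)\le\int c\,d\lambda$. What remains to be computed is the best one-sided error
$$E_m=\int_T c\,d\lambda-v(D).$$

Lin, Fang, and Wu [12] add $\mu\int x\log x\,d\lambda$ to the objective of $(P)$ and solve the resulting unconstrained dual $(D_\mu)$. Their first test problem has $m=8$ and $|\int c\,d\lambda|=\log 2$. In their Table 5.1, the computed value agrees with $\log 2$ to about six decimals for every $\mu$ tried. This suggests a question: *at which $\mu$ does the approach begin to see $E_m$, and by what law does it pass from the trivial bound to the true value?*

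Earlier analyses that we know vary one parameter at a time. The limit $\mu\to0$ for a fixed program is studied in [3, 7, 12, 15], and entropy problems with a growing number of moments in [6]. Large-degree asymptotics are classical for extremal polynomials in $L_p$ norms [13, 14], with recent extensions in [2]. For the uniform norm, the Carathéodory–Fejér method [10] relates them to a Hardy space problem. These theories treat even, homogeneous functionals, and the exponential penalty is neither.

We answer the question, under the assumptions of section 2, through a limit theorem for general convex penalties. Section 3 contains this theorem and the resulting law. Section 4 describes the solutions and gives a bound for every degree. Examples and remarks follow in sections 5 and 6.

## 2. Basic ideas

For $\mu>0$, the program of [12] is as follows.

**Program $(D_\mu)$.**
$$\text{Max } b^Tw-\mu\int_T e^{(a(t)^Tw-c(t))/\mu-1}d\lambda(t),\quad w\in\mathbb R^m.$$

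Its solution $w^*_\mu$ gives the density $x^*_\mu=e^{(a^Tw^*_\mu-c)/\mu-1}$. By stationarity,
$$\int p\,x^*_\mu\,d\lambda=\int p\,d\lambda\qquad(\deg p<m).\tag{2.1}$$
The substitution $p=a^Tw-\mu$ gives
$$G_m(\mu):=\int c\,d\lambda-v(D_\mu)=\min_{\deg p<m}\int e_\mu(c-p)\,d\lambda,\qquad e_\mu(u)=u+\mu(e^{-u/\mu}-1).\tag{2.2}$$
Set $G_m(0)=E_m$. Since $e_\mu\ge0$ is nonincreasing in $\mu$ and $e_\mu(u)\le u$ for $u\geq 0$, the function $G_m$ is nonnegative and nonincreasing on $[0,\infty)$. The error of the approach is $v(D_\mu)-v(D)=E_m-G_m(\mu)$.

We consider three issues.

(i) The asymptotics of $G_m(\mu)$, uniformly in $\mu$.

(ii) The shapes of $x^*_\mu$ and $a^Tw^*_\mu-c$ during the transition.

(iii) An error bound that does not require $m\to\infty$.

Put $t=\cos\theta$, $z=e^{i\theta}$, and $d\nu=d\theta/2\pi$. We regard functions and measures on $T$ as even objects on the unit circle.

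**Assumption (A1)** (Szegő's condition). $d\lambda=\rho\,d\nu$ with $\int\log\rho\,d\nu>-\infty$.

This is assumed throughout. Let $S\in H^1$ be the outer function with $|S|=\rho$ and $S(0)>0$. For $d\lambda=dt/2$, which corresponds to the $L_1$ tests in [12],
$$\rho=\tfrac\pi2|\sin\theta|,\qquad S=\tfrac\pi4(1-z^2).$$

**Assumption (A2).** The function $c$ is not a polynomial, and $c(\cos\theta)=\sum_k\gamma_k\cos k\theta$ with $\sum|\gamma_k|<\infty$. The degree $m$ runs through an infinite set along which the *symbols*
$$f_m(z)=\sum_{j\ge0}\gamma_{m+j}z^j,$$
divided by $\|f_m\|_\infty$, form a relatively compact set in the uniform norm.

All large $m$ are allowed if $\gamma_{k+1}/\gamma_k\to q\in(-1,1)$, since then $f_m/\gamma_m\to1/(1-qz)$. The same holds for a nonpolynomial rational $c$ without poles in $T$, whose symbols lie in a finite dimensional space.

Every nonpolynomial $c$ analytic on $T$ satisfies (A2) along some infinite set. Indeed, choose $R>1$ with $\gamma_kR^k\to0$, and take those $m$ for which $|\gamma_m|R^m=\max_{k\ge m}|\gamma_k|R^k$.

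Let $W$ be the space of functions in the disc algebra with real Taylor coefficients. For $f\in W$, let $\mathcal A(f)$ be the closure in $L_1(\lambda)$ of the functions $f+\bar g$, where $g$ is a polynomial with $g(0)=0$. Polynomial multiples of $S$ are dense in $H^1$ by Beurling's theorem [9], so
$$F\in\mathcal A(f)\iff \overline{(F-f)}\,S\in zH^1.\tag{2.3}$$
The same density shows that $0\in\mathcal A(f)$ only if $f=0$.

Our limit problem involves the Bessel function $I_0(\kappa)=\int e^{\kappa\cos\varphi}d\nu(\varphi)$.

**Program $(N_\mu)$.**
$$N_\mu(f)=\inf_{F\in\mathcal A(f)}\ \mu\int\log I_0(|F|/\mu)\,d\lambda,\qquad N_0(f)=\inf_{F\in\mathcal A(f)}\int|F|\,d\lambda.$$

The idea is that a good residual $c-p$ looks like $\sigma+\operatorname{Re}(z^mF)$, with a slowly varying offset $\sigma$ and amplitude $F$. The polynomial $p$ controls the offset and the negative frequencies of $F$. Averaging over the fast phase produces $I_0$.

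We use four elementary facts.

1. The map $F(z)\mapsto\overline{F(\bar z)}$ preserves $\mathcal A(f)$. By convexity, we may minimize over its fixed points, which we call *symmetric*. They are limits of functions $f+\bar g$ in which $g$ has real coefficients.
2. For continuous $\Phi$ on the torus, trigonometric approximation and the Riemann–Lebesgue lemma give
$$\int\Phi(\theta,m\theta)\,d\lambda\to\iint\Phi(\theta,\varphi)\,d\nu(\varphi)\,d\lambda(\theta).\tag{2.4}$$
3. If $\eta_l\in H^\infty$, $|\eta_l|\le1$, and $\eta_l(0)\to1$, then $\eta_l\to1$ in $L_2(\nu)$.
4. For $0<\delta\le1$,
$$(\delta/\pi)e^{\kappa\cos\delta}\le I_0(\kappa)\le e^\kappa.\tag{2.5}$$

## 3. Main results

We treat issue (i) for a general *penalty*, meaning a convex $\psi:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$. Define
$$\psi^\circ(R)=\min_{\sigma\in\mathbb R}\int\psi(\sigma+R\cos\varphi)\,d\nu(\varphi),\qquad N(\psi,f)=\inf_{F\in\mathcal A(f)}\int\psi^\circ(|F|)\,d\lambda.$$
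On $[0,\infty)$, the function $\psi^\circ$ is continuous, convex, nondecreasing, and positive except at $0$. Direct minimization gives $e_\mu^\circ(R)=\mu\log I_0(R/\mu)$, so $N(e_\mu,f)=N_\mu(f)$.

A *residual with symbol $f$* is a function $r=\operatorname{Re}(z^mf)-p(\cos\theta)$ with $\deg p<m$. Let $V_m(\psi,f)$ be the minimum of $\int\psi(r)\,d\lambda$ over these residuals.

In the next three statements, $m\to\infty$ through any infinite set, and $f_m\to f$ is any convergent sequence in $W$. The penalties $\psi_m$ and their right derivatives converge, uniformly on bounded intervals, to a penalty $\psi$ and its right derivative.

**LEMMA 3.1.** $\limsup V_m(\psi_m,f_m)\le N(\psi,f)$.

*Proof.* The functions $V_m(\psi_m,\cdot)$ and $N(\psi,\cdot)$ are convex and uniformly bounded on bounded subsets of $W$. They are therefore uniformly Lipschitz on such sets. So we may assume that $f_m=f$ is a polynomial, of degree at most $d$.

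First let $F$ be a trigonometric polynomial with real coefficients, and let $F_+$ be its part of nonnegative frequency. For a cosine polynomial $\sigma$ and large $m$, the function $\sigma+\operatorname{Re}(z^mF)$ is a residual with symbol $F_+$. By (2.4), its cost tends to $\iint\psi(\sigma+|F|\cos\varphi)\,d\nu\,d\lambda$. The smallest minimizing offset in $\psi^\circ(|F|)$ is a bounded, even, measurable function of $\theta$. Taking its Fejér means for $\sigma$ gives
$$\limsup V_m(\psi_m,F_+)\le\int\psi^\circ(|F|)\,d\lambda.\tag{3.1}$$

Now let $F\in\mathcal A(f)$ be symmetric and of finite cost. By (2.3), $Q=z^d\bar F$ is the quotient of an $H^1$ function by $S$, so it belongs to the Smirnov class. Its first $d+1$ Taylor coefficients are those of $f$ in reverse order.

Let $\eta_l$ be outer, with $|\eta_l|=\min(1,l/|F|)$ and $\eta_l(0)>0$. Then $Q\eta_l\in H^\infty$ has real coefficients, and $|Q\eta_l|\le|F|$. Since $\log^+|F|\in L_1(\nu)$, we have $\eta_l(0)\to1$. Hence the Taylor coefficients of $Q\eta_l$ tend to those of $Q$.

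Taking Fejér means of sufficiently high order, we obtain polynomials $Q_l$ with real coefficients such that
$$(z^d\bar Q_l)_+\to f,\qquad \limsup_l\int\psi^\circ(|Q_l|)\,d\lambda\le\int\psi^\circ(|F|)\,d\lambda.$$
Apply (3.1) to $z^d\bar Q_l$ and use the uniform Lipschitz bound. ∎

The reverse inequality is harder. The penalty $e_\mu$ grows only linearly on one side, so optimal residuals could concentrate on small sets. We damp these sets by outer functions, an idea due to Havin [11], and then average as in two-scale convergence [1].

**LEMMA 3.2.** There is $F\in\mathcal A(f)$ with $\int\psi^\circ(|F|)\,d\lambda\le\liminf V_m(\psi_m,f_m)$.

*Proof.* Take optimal residuals $r_m$ along a subsequence realizing the lower limit. Since $\psi_m(u)\ge\min\{\psi_m(1),\psi_m(-1)\}(|u|-1)$, they are bounded in $L_1(\lambda)$, say by $C$.

Chacon's biting lemma [4] gives a further subsequence and decreasing sets $B_l$, with $\lambda(B_l)\to0$, such that $(r_m)$ is uniformly integrable outside each $B_l$. By a diagonal argument, there are $R_k\in L_1(\lambda)$ with
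$$r_mz^{-km}\rightharpoonup R_k\quad\text{in }L_1(B_l^c,\lambda)\qquad\text{for all }k\ge0\text{ and all }l.$$

We claim that $F=2R_1$ belongs to $\mathcal A(f)$ and that $R_k=0$ for $k\ge2$. The continuous function $2r_mz^{-m}-f_m$ has only negative frequencies. Thus, for $\eta\in H^\infty$ and $(k-1)m+j\ge0$,
$$\int2r_mz^{-km}\,\overline{z^jS\eta}\,d\nu=\int f_mz^{-(k-1)m}\,\overline{z^jS\eta}\,d\nu.\tag{3.2}$$
Fix $0<\delta<1$. Let $\eta=\eta_l$ be the outer function of modulus $\delta$ on $B_l$ and $1$ elsewhere, with $\eta_l(0)=\delta^{\nu(B_l)}$. Then $B_l$ contributes at most $2C\delta$ to the left side of (3.2). Since $\rho>0$ a.e., we have $\nu(B_l)\to0$, so $\eta_l\to1$ in measure.

Let $m\to\infty$, then $l\to\infty$, then $\delta\to0$. For $k=1$ we obtain $\int(F-f)\overline{z^jS}\,d\nu=0$ for all $j\ge0$, which is (2.3). For $k\ge2$, the right side of (3.2) tends to zero for every integer $j$. All Fourier coefficients of $R_k\bar S$ therefore vanish, and the claim follows.

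Let $K_J(y)=\sum_{|k|<J}(1-|k|/J)e^{iky}$ be the Fejér kernel. By the claim, for each $\varphi$,
$$r_mK_J(m\theta-\varphi)\rightharpoonup U:=R_0+(1-1/J)\operatorname{Re}(Fe^{i\varphi})$$
on $A_l=B_l^c\cap\{|R_0|+|F|\le l\}$. Also $K_J(m\theta-\varphi)\rightharpoonup1$. Multiply the inequality
$$\psi_m(r_m)\ge\psi_m(U)+\psi_m'(U)(r_m-U)$$
by $K_J(m\theta-\varphi)\geq0$, and integrate over $A_l$ and $\varphi$. Since $U$ is bounded on $A_l$, the last term tends to zero. Therefore
$$\liminf\int\psi_m(r_m)\,d\lambda\ge\int_{A_l}\!\int\psi(U)\,d\nu\,d\lambda\ge\int_{A_l}\psi^\circ\big((1-1/J)|F|\big)\,d\lambda.$$
Let $J,l\to\infty$ and use monotone convergence. ∎

The two lemmas together give a Szegő-type theorem for convex penalties.

**THEOREM 3.3.** Under (A1), $V_m(\psi_m,f_m)\to N(\psi,f)$. The infimum defining $N(\psi,f)$ is attained, and it is positive if $f\ne0$.

We can now prove the main result.

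**THEOREM 3.4.** Under (A1) and (A2), $E_m\asymp\|f_m\|_\infty$ and
$$\sup_{\mu\ge0}\left|\frac{G_m(\mu)}{N_\mu(f_m)}-1\right|\to0.\tag{3.3}$$
If $f_m/\varepsilon_m\to f\neq0$ for real numbers $\varepsilon_m$, then $f_m$ may be replaced in (3.3) by $\varepsilon_mf$.

*Proof.* Write $G_m(f,\tau)=V_m(e_\tau,f)$ for $\tau>0$, and let $G_m(f,0)$ be the least integral of a nonnegative residual with symbol $f$. Both $G_m(f,\tau)$ and $N_\tau(f)$ are positively homogeneous in $(f,\tau)$.

Consider arbitrary sequences $\tilde f_m\to f\ne0$ in $W$ and $\tau_m\to\tau\in[0,\infty]$. We claim that
$$(1+\tau_m)\,G_m(\tilde f_m,\tau_m)\to L(f,\tau)\in(0,\infty),\tag{3.4}$$
where $L(f,\tau)=(1+\tau)N_\tau(f)$ for finite $\tau$, and $L(f,\infty)=N(u^2/2,f)$.

For $0<\tau<\infty$, apply Theorem 3.3 to $\psi_m=e_{\tau_m}$. For $\tau=\infty$, apply it to $\psi_m=\tau_me_{\tau_m}$, which tends to $u^2/2$.

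Let $\tau=0$. Take $F=f+\bar g$, where $g$ is a polynomial with real coefficients and $g(0)=0$. Choose a cosine polynomial $\sigma$ with $|F|+\delta\le\sigma\le|F|+2\delta$. The residual $\sigma+\operatorname{Re}(z^m(\tilde f_m+\bar g))$ is eventually nonnegative, and its integral tends to $\int\sigma\,d\lambda$. Hence $\limsup G_m(\tilde f_m,\tau_m)\le N_0(f)$.

Conversely, monotonicity and (2.5) give, for every $\tau'>0$,
$$\liminf G_m(\tilde f_m,\tau_m)\ge N_{\tau'}(f)\ge N_0(f)\cos\delta-\tau'\log(\pi/\delta).$$
Let $\tau'\to0$ and then $\delta\to0$. Since $N_0(f)\ge N_1(f)>0$, this proves (3.4).

For fixed $m$, (3.4) shows that $G_{m'}(\tilde f_m,\tau_m)\to N_{\tau_m}(\tilde f_m)$ as $m'\to\infty$. Choose increasing degrees $m'(m)$ for which the ratio of these two quantities tends to $1$. Applying (3.4) along $m'(m)$ gives
$$(1+\tau_m)N_{\tau_m}(\tilde f_m)\to L(f,\tau).\tag{3.5}$$

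Finally, take any sequence $\mu_m\geq0$. By (A2), every subsequence has a further subsequence along which $\tilde f_m=f_m/\|f_m\|_\infty$ and $\tau_m=\mu_m/\|f_m\|_\infty$ converge. All assertions now follow from (3.4) and (3.5). ∎

**COROLLARY 3.5.** Under (A1) and (A2), the relative error $(v(D_{\mu_m})-v(D))/E_m$ tends to $0$ if and only if $\mu_m/E_m\to0$. It tends to $1$ if and only if $\mu_m/E_m\to\infty$. Moreover,
$$E_m\sim\frac\pi2\min_{\deg p<m}\int|c-p|\,d\lambda.\tag{3.6}$$

*Proof.* Pass to subsequences as above. For $\psi(u)=|u|$ we have $\psi^\circ(R)=2R/\pi$. Theorems 3.3 and 3.4 therefore give (3.6), and they show that $N_0(f)$ is attained.

Since $\log I_0(\kappa)<\kappa$ for $\kappa>0$, it follows that $0<N_\tau(f)<N_0(f)$ for $0<\tau<\infty$. By (3.4), the relative error tends to $1-N_\tau(f)/N_0(f)$ for finite $\tau$, and to $1$ for $\tau=\infty$. ∎

When the Chebyshev coefficients have a limiting ratio, the law is explicit. Let $h=(1-q^2)/|1-qz|^2$ be the Poisson kernel, and let $I_1=I_0'$. For $\alpha>0$, define $\kappa_\alpha(\theta)>0$ and $\tau(\alpha)$ by
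$$\kappa_\alpha\frac{I_1(\kappa_\alpha)}{I_0(\kappa_\alpha)}=\frac{\alpha h}{\rho},\qquad \tau(\alpha)=\frac1{1-q^2}\exp\Big(-\int h\log\kappa_\alpha\,d\nu\Big).\tag{3.7}$$
The function $\kappa I_1(\kappa)/I_0(\kappa)$ is strictly increasing and comparable to $\min(\kappa,\kappa^2)$. Thus $\kappa_\alpha\in L_1(\lambda)$ and $\log\kappa_\alpha\in L_1(\nu)$, and $\tau(\alpha)$ decreases continuously from $\infty$ to $0$.

**THEOREM 3.6.** Assume (A1) and $\gamma_{k+1}/\gamma_k\to q\in(-1,1)$. Then $E_m\sim S(q)|\gamma_m|$. Uniformly in $\alpha>0$,
$$G_m(\mu)\sim\mu\int\log I_0(\kappa_\alpha)\,d\lambda\qquad\text{at }\mu=|\gamma_m|\,\tau(\alpha).\tag{3.8}$$
If $\mu_m/E_m\to\infty$, then $G_m(\mu_m)\sim S(q)\gamma_m^2/(4(1-q^2)\mu_m)$.

*Proof.* Let $f=1/(1-qz)$, and note that $N(\psi,-f)=N(\psi,f)$. If $F=f+\bar g\in\mathcal A(f)$, then $F=\bar\Phi/(1-qz)$, where $\Phi=1+(1-q/z)g$. Here $\Phi S\in H^1$ and $\Phi(q)=1$. Since $S$ is outer, Jensen's inequality gives
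$$\int h\log|F|\,d\nu\ge-\log(1-q^2).\tag{3.9}$$

Conversely, let $A\in L_1(\lambda)$ be positive, with $\log A\in L_1(\nu)$, and suppose that $A$ gives equality in (3.9). Let $\Phi$ be outer with modulus $|1-qz|A$ and $\Phi(q)=1$. Put $g=z(\Phi-1)/(z-q)$. By (2.3), $f+\bar g$ belongs to $\mathcal A(f)$, and its modulus is $A$.

Suppose also that $\chi$ is convex and that $\rho\chi'(\log A)$ is a positive multiple of $h$. The tangent inequality for $\chi$ and (3.9) then show that $|F|=A$ minimizes $\int\chi(\log|F|)\,d\lambda$.

For $\chi(u)=\tau\log I_0(e^u/\tau)$ with $\tau=\tau(\alpha)$, take $A=\tau\kappa_\alpha$. For $\chi(u)=e^u$, take $A=S(q)h/\rho$. For $\chi(u)=e^{2u}/4$, take $A^2=S(q)h/((1-q^2)\rho)$. In the last two cases, equality in (3.9) follows from $\int h\log h\,d\nu=-\log(1-q^2)$ and $\int h\log\rho\,d\nu=\log S(q)$.

This evaluates $N_\tau(f)$, $N_0(f)$, and $N(u^2/2,f)$. Theorem 3.4 and (3.4) complete the proof. ∎

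## 4. Primal convergence and a bound for every degree

We turn to issue (ii). During the transition, the primal density is a rapidly oscillating von Mises profile with a slowly varying concentration parameter.

**THEOREM 4.1.** Assume (A1), and let the symbols of $c$ satisfy $f_m/\mu_m\to f$ in $W$. Let $F$ be the unique minimizer for $N_1(f)$, and put
$$u_m=-\operatorname{Re}(z^mF)-\log I_0(|F|).$$
Then, in $L_1(\lambda)$,
$$x^*_{\mu_m}-e^{u_m}\to0,\qquad \frac{a^Tw^*_{\mu_m}-c}{\mu_m}-1-u_m\to0.$$

*Proof.* Rescale so that $\mu_m=1$ and $f_m\to f$, and write $x=x^*_{\mu_m}$. The minimizer exists by Theorem 3.3. It is unique, and hence symmetric, because $\log I_0(|\zeta|)$ is strictly convex on $\mathbb C$.

Choose $F_n=f+\bar g_n\to F$ in $L_1(\lambda)$, where the polynomials $g_n$ have real coefficients and vanish at $0$. Choose cosine polynomials $\sigma_n$ within $1/n$ of $\log I_0(|F_n|)$. For large $m$, define
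$$r=\sigma_n+\operatorname{Re}(z^m(f_m+\bar g_n)),\qquad y=e^{-r}.$$
The function $r+\log x$ is a polynomial in $t$ of degree less than $m$. So (2.1) gives the Pythagorean identity for relative entropy [8]:
$$\int e_1(r)\,d\lambda-V_m(e_1,f_m)=\int\Big(y-x+x\log\frac xy\Big)d\lambda\ge\int(\sqrt x-\sqrt y)^2d\lambda.$$
By (2.4) and Theorem 3.3, the left side tends to zero when $m\to\infty$ and then $n\to\infty$. Since $\int x\,d\lambda=1$, so does $\|x-y\|_1$.

By (2.5), the continuous function $X(\zeta,\varphi)=e^{-\operatorname{Re}(\zeta e^{i\varphi})}/I_0(|\zeta|)$ is at most $C(1+|\zeta|)$. Vitali's theorem gives
$$\sup_\varphi|X(F_n,\varphi)-X(F,\varphi)|\to0\quad\text{in }L_1(\lambda).$$
Also $|\log y-\log X(F_n,m\theta)|\le2/n$ for large $m$. The first assertion follows.

Since $|u_m|\le2|F|$, it follows that $\log x-u_m\to0$ in measure. The positive parts of these differences are uniformly integrable, because $\int x\,d\lambda=1$. Moreover, $\int\log x\,d\lambda=-V_m(e_1,f_m)$ and $\int u_m\,d\lambda$ both tend to $-N_1(f)$. Hence $\log x-u_m\to0$ in $L_1(\lambda)$, which is the second assertion. ∎

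For issue (iii), let $d\lambda=dt/2$ and replace (A2) by the following condition. From now on, $C$ denotes absolute constants.

**Assumption (A3).** $c\in C^m(T)$, and $c^{(m)}$ does not change sign.

Under (A3), the solution of $(D)$ is classical [5]. Take the Gauss, Radau, or Lobatto rule, exact in degrees below $m$, for which $c^{(m)}\Pi\ge0$. Here $\Pi$ is the monic polynomial of degree $m$ with double zeros at the interior nodes and simple zeros at any endpoint nodes. Let $Z$ be its multiset of zeros, and let $\lambda_i>0$ be the weight of the node $t_i=\cos\theta_i$.

The Hermite interpolant $p^*$ of $c$ on $Z$ solves $(D)$. In terms of divided differences,
$$s:=c-p^*=\Pi(t)\,c[Z,t]\ge0,\qquad \int s\,d\lambda=E_m.$$

We use the standard estimates for Jacobi zeros and Christoffel numbers [14]. Consecutive $\theta_i$ are at distance comparable to $1/m$, the two extreme ones are within $C/m$ of $0$ and $\pi$, and $\lambda_i\le C(\sin\theta_i+1/m)/m$.

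Suppose that $m$ exceeds a suitable absolute constant. Call a node *inner* if it is not one of the two extreme nodes $t_{\min},t_{\max}$. For an inner node, put $d_i=\sin\theta_i$ and $J_i=[\theta_i-\beta/m,\theta_i+\beta/m]$, where $\beta\in(0,1)$ is a small absolute constant. The $J_i$ are disjoint, $d_i\ge1/(Cm)$, and $\lambda_i\le Cd_i/m$. On $J_i$ we have $\sin\theta\asymp d_i$, and $\cos\theta$ is at distance at least $d_i^2/C$ from both extreme nodes.

**LEMMA 4.2.** Let $\omega=|\Pi|/\int|\Pi|\,d\lambda$, which is a polynomial on $T$. Then $s\le CE_md_i^{-2}\omega$ on $J_i$.

*Proof.* Put $g(t)=|c[Z,t]|$. For any node $t_0$,
$$(t-t_0)c[Z,t]=c[Z\setminus\{t_0\},t]-c[Z].$$
Difference quotients of the right side are divided differences of order $m$, so $(t-t_0)g(t)$ is nondecreasing. Use $t_0=t_{\min}$ when $t'\ge t$, and $t_0=t_{\max}$ when $t'\le t$. For $t=\cos\theta$ with $\theta\in J_i$, this gives $g(t)\le Cd_i^{-2}g(t')$ for every $t'\in T$. Now integrate against $|\Pi(t')|\,d\lambda(t')$. ∎

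**LEMMA 4.3.** For a polynomial $Q$ of degree at most $m$, let $M_i(Q)=m^{-2}\max_{J_i}|(Q\circ\cos)''|$. Then
$$\sum_{\text{inner}}\lambda_iM_i(Q)\le C\int|Q|\,d\lambda.$$

*Proof.* Let $Y=Q(\cos\theta)\sin\theta$. On $J_i$,
$$d_i|(Q\circ\cos)''|\le C(|Y''|+m|Y'|+m^2|Y|).$$
Also $\max_{J_i}|Y^{(j)}|\le Cm\int_{J_i}|Y^{(j)}|\,d\theta+\int_{J_i}|Y^{(j+1)}|\,d\theta$. Sum over $i$ and use Bernstein's inequality $\|Y^{(j)}\|_{L_1(\nu)}\le(m+1)^j\|Y\|_{L_1(\nu)}$. ∎

**THEOREM 4.4.** Let $d\lambda=dt/2$ and assume (A3). For all $m\ge1$ and $\mu>0$,
$$0\le v(D_\mu)-v(D)\le\frac\mu2\log\Big(1+\frac{E_m}\mu\Big)+C\mu+\frac{C\mu}{m^2}\log\Big(1+\frac{\|c'\|_\infty}\mu\Big).$$

*Proof.* Let $p$ attain (2.2) and write $x=x^*_\mu$, so that $\mu\log x=p-c$. Since $\int x\,d\lambda=1$, we have $v(D_\mu)=\int p\,d\lambda$. The quadrature rule gives
$$v(D_\mu)-v(D)=\mu\sum_i\lambda_i\log x(t_i).\tag{4.1}$$
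We also have $\mu\int|\log x|\,d\lambda\le G_m(\mu)+2\mu$. Thus $H=p-p^*=\mu\log x+s$ satisfies $\int|H|\,d\lambda\le2(E_m+\mu)$.

Since $E_m\le2\|c'\|_\infty$, the same estimate gives $\int|p-c(0)|\,d\lambda\le C(\|c'\|_\infty+\mu)$. By the Markov and Nikolskii inequalities, $\log x$ has Lipschitz constant at most $Cm^4(1+\|c'\|_\infty/\mu)$. Together with $\int x\,d\lambda=1$, this yields
$$\log x\le C+4\log m+\log(1+\|c'\|_\infty/\mu)\quad\text{on }T.$$
This proves the theorem for bounded $m$. For large $m$, it accounts for the two extreme nodes in (4.1), whose weights are at most $C/m^2$.

Now take an inner node. Applying (2.1) to the even part of $K_m(\theta-\theta_i)$, and using $\rho\le\pi/2$, gives $\int_{J_i}x\,d\lambda\le C/m$. By Lemma 4.2,
$$\mu\log x\ge H-CE_md_i^{-2}\omega\quad\text{on }J_i,$$
with equality at $\theta_i$. Put
$$A_i=M_i(H)+CE_md_i^{-2}M_i(\omega),\qquad y_i=\frac\beta m(1+A_i/\mu)^{-1/2}.$$
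For $|y|\le y_i$, the mean of $\log x$ at $\theta_i+y$ and $\theta_i-y$ is at least $\log x(t_i)-1$. Convexity of the exponential gives $d_iy_ix(t_i)\le C/m$. Hence
$$\log x(t_i)\le C+2\log(1/d_i)+\tfrac12\log(1+d_i^2A_i/\mu).$$

Since $\lambda_i\le Cd_i/m$, the sum $\sum\lambda_i\log(1/d_i)$ is bounded. Lemma 4.3 gives $\sum\lambda_id_i^2A_i\le C(E_m+\mu)$. By Jensen's inequality, the inner nodes contribute at most $C\mu+\frac\mu2\log(1+E_m/\mu)$ to (4.1). ∎

## 5. Examples

### 5.1. $L_1$ problems

Let $d\lambda=dt/2$ and $\gamma_{k+1}/\gamma_k\to q\in(-1,1)$. Theorem 3.6 gives
$$E_m\sim\frac\pi4(1-q^2)|\gamma_m|,\qquad G_m(\mu)\sim\frac{\pi\gamma_m^2}{16\mu}\quad\text{if }\mu/E_m\to\infty.\tag{5.1}$$

For the other end of the transition, let $\alpha\to\infty$ in (3.7). Since $h/\rho$ is bounded below, the standard Bessel expansions give, uniformly in $\theta$,
$$\kappa_\alpha=\alpha h/\rho+\tfrac12+O(1/\alpha),\qquad\log I_0(\kappa_\alpha)=\kappa_\alpha-\tfrac12\log(2\pi\kappa_\alpha)+O(1/\alpha).$$
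It follows that $S(q)/\tau(\alpha)=\alpha+\frac12+O(1/\alpha)$. Thus, for $\mu=\xi E_m$ with $\xi$ fixed,
$$\lim_{m\to\infty}\frac{v(D_\mu)-v(D)}\mu=\frac12\log\frac{2\pi}\xi+\frac12\int\log\frac h\rho\,d\lambda+O(\xi)\qquad(\xi\to0).\tag{5.2}$$

Problem 1 of [12], transferred to $[-1,1]$, has $c=-2/(3-t)$. Here $\gamma_k=-\sqrt2\,q^k$ for $k\geq1$, with $q=3-2\sqrt2$, so $E_m\sim2\pi q^{m+1}$. Asymptotically, each additional variable requires dividing $\mu$ by $3+2\sqrt2$ to keep the same relative error.

This function satisfies (A3) for every $m$. At $\mu=\xi E_m$, the last term in Theorem 4.4 is $O(\mu/m)$. Hence (5.2) shows that the coefficient $\frac12$ in that theorem cannot be lowered.

For $m=8$, the five-point Lobatto rule gives
$$E_8=\frac{3743}{5400}-\log2\approx9.7\times10^{-7}.$$
The smallest parameter in Table 5.1 of [12] is about $63E_8$. At that value, (5.1) predicts $G_8\approx4\times10^{-9}$, although it is an asymptotic formula and not a bound at $m=8$. This indicates that the whole table lies before the transition, which would explain why it reproduces $\log2$.

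Problem 2 of [12] also satisfies (A3), with $m=7$. Theorem 3.4 and Corollary 3.5 do not need (A3). They apply, for instance, to rational functions with nonreal poles, whose high derivatives may change sign.

### 5.2. The Chebyshev problem

For uniform approximation, we maximize $-y$ subject to $\pm(p-c)\le y$. Give each of the two copies of $T$ the measure $\lambda/2$. Eliminating $y$ from the corresponding Program $(D_\mu)$ gives
$$-v(D_\mu)=\mu\log\min_{\deg p<m}\int\cosh\big((c-p)/\mu\big)\,d\lambda.$$
For $\psi=\cosh-1$ we have $\psi^\circ=I_0-1$. If (A1) holds and $f_m/\mu_m\to f$, Theorem 3.3 yields
$$-\frac{v(D_{\mu_m})}{\mu_m}\to\min_{F\in\mathcal A(f)}\log\int I_0(|F|)\,d\lambda.$$
The limits for the $L_1$ and Chebyshev problems thus differ only in the order of the logarithm and the integral.

## 6. Concluding remarks

1. Under (A1) and (A2), the approach resolves the $L_1$ problem exactly when $\mu=o(E_m)$. No additional factor depending on $m$ is needed.

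2. When the Chebyshev coefficients have a limiting ratio $q\in(-1,1)$, the limiting relative error is a function of $\mu/E_m$ that depends only on $q$ and $\lambda$.

3. Theorem 3.3 applies to other convex penalties as well. For $\psi=|u|^p$, $1\le p<\infty$, and $f=1$, it reduces to the classical norm asymptotics for Szegő weights on an interval.

4. Our limit theorems give no rate in $m$, and we have not evaluated the constant in Theorem 4.4. Index sets of higher dimension are not treated.

## References

[1] G. Allaire, *Homogenization and two-scale convergence*, SIAM J. Math. Anal., 23 (1992).

[2] G. Alpan and M. Zinchenko, *A four-way Szegő theorem for $L^p$ extremal polynomials on subsets of $\mathbb R$*, arXiv:2608.17321, 2026.

[3] A. Auslender, M. A. Goberna, and M. A. López, *Penalty and smoothing methods for convex semi-infinite programming*, Math. Oper. Res., 34 (2009).

[4] J. M. Ball and F. Murat, *Remarks on Chacon's biting lemma*, Proc. Amer. Math. Soc., 107 (1989).

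[5] R. Bojanic and R. DeVore, *On polynomials of best one sided approximation*, Enseign. Math., 12 (1966).

[6] J. M. Borwein and A. S. Lewis, *Convergence of best entropy estimates*, SIAM J. Optim., 1 (1991).

[7] R. Cominetti and J. San Martín, *Asymptotic analysis of the exponential penalty trajectory in linear programming*, Math. Programming, 67 (1994).

[8] I. Csiszár, *I-divergence geometry of probability distributions and minimization problems*, Ann. Probab., 3 (1975).

[9] P. L. Duren, *Theory of $H^p$ Spaces*, Academic Press, 1970.

[10] M. H. Gutknecht and L. N. Trefethen, *Real polynomial Chebyshev approximation by the Carathéodory–Fejér method*, SIAM J. Numer. Anal., 19 (1982).

[11] V. P. Havin, *Weak completeness of the space $L^1/H^1_0$*, Vestnik Leningrad. Univ., 13 (1973).

[12] C.-J. Lin, S.-C. Fang, and S.-Y. Wu, *An unconstrained convex programming approach to linear semi-infinite programming*, SIAM J. Optim., 8 (1998).

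[13] D. S. Lubinsky and E. B. Saff, *Strong asymptotics for $L_p$ extremal polynomials $(1<p\le\infty)$ associated with weights on $[-1,1]$*, in Lecture Notes in Math. 1287, Springer, 1987.

[14] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.

[15] M. Xu, S.-Y. Wu, and J. J. Ye, *Solving semi-infinite programs by smoothing projected gradient method*, Comput. Optim. Appl., 59 (2014).
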